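# Quickest Detection in Many ON–OFF Processes: When Following the Leader Is Exactly Optimal

Claude

*Autonomous unpublished manuscript*

***Abstract*—A user searches N independent, identical, stationary Markov ON–OFF processes for an idle period, taking one noisy measurement at a time. Zhao and Ye proved that a two-threshold rule is optimal when N = ∞ and no process may be revisited. They left open the optimality of its finite counterpart, which always measures the process most likely to be idle. We treat positively correlated processes, with an error penalty large enough that measuring is worthwhile. Under a regularity condition, which holds whenever the log-likelihood ratio has no atoms, we prove that this policy is exactly optimal among all policies with memory once N exceeds an explicit multiple of the correlation time. In an example satisfying the condition, the policy is strictly suboptimal for every N ≥ 2 below a smaller multiple, so this order cannot be improved in general. When the log-likelihood ratio has Hölder continuous distribution functions, we also find the exact exponential rate and leading constant with which the optimal cost approaches its limit in N.**

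***Index Terms*—Following the leader, hidden Markov model, ON–OFF process, optimal stopping, quickest search, switching with memory.**

## I. INTRODUCTION

### A. Quickest Detection Without Memory

Bayesian quickest detection goes back to Shiryaev [2], who showed that a change in one process is best detected by comparing a posterior probability with a threshold. Motivated by the search for unused radio channels, Zhao and Ye [1] considered many processes that alternate between busy and idle periods. A user measures one process at a time and must find an idle one quickly and reliably.

Their main theorem concerns infinitely many processes, none of which may be revisited. Suppose that the busy and idle times are geometric with parameters $p_B$ and $p_I$, where $p_B+p_I\le1$. It is then optimal to leave a process when its posterior probability of being idle falls below the prior, and to declare it idle when that probability reaches a fixed threshold.

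### B. Switching With Memory

With finitely many processes, the user may have to return to one that it has left, and earlier measurements then matter. The decision problem becomes $N$-dimensional. It is also restless, because a process keeps evolving while it is not measured.

For this case, [1] establishes the structure of the stopping region but does not determine which process to measure. It proposes a policy $\hat\pi_N$ that always measures a *leader*, meaning a process of largest posterior probability. It shows that $\hat\pi_N$ converges to the two-threshold rule as $N\to\infty$, and leaves its optimality for finite $N$ open.

### C. Main Results

We extend the main theorem of [1] to finitely many processes and to all policies with memory. Throughout, the processes start in equilibrium, $0<p_B+p_I<1$, and the penalty $\gamma$ for a wrong declaration is large enough that declaring at time zero is not optimal.

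Our principal result is Theorem 2. It states that $\hat\pi_N$ is exactly optimal, and that every optimal policy follows the leader, whenever

$$N\ \ge\ \frac{\log(4\gamma^4/\Gamma)}{p_B+p_I}.$$

Here $\Gamma$ is a constant computed from the one-dimensional problem, and it is assumed positive. It is positive whenever the log-likelihood ratio has no atoms, and it then stays bounded away from zero as the processes slow down. For discrete measurements in which every symbol is informative, it is positive outside a null set of parameters.

The order $1/(p_B+p_I)$ cannot be improved in general. Proposition 1 gives a model in which $\hat\pi_N$ is optimal if $N(p_B+p_I)\ge15$, while no policy that follows the leader is optimal if $N\ge2$ and $N(p_B+p_I)<1/12$.

Under a Hölder condition on the log-likelihood ratio, Theorem 3 shows that having only $N$ processes raises the optimal cost by $(A+o(1))\theta^N$, with $A$ and $\theta$ explicit. A policy with a constant detection threshold attains the same expansion. In the atomless case, Corollary 1 solves the problem with a reliability constraint exactly, for large $N$ and a specified range of error levels.

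### D. Other Related Work

For processes whose states never change, Lai *et al.* [3] solved the infinite search without revisits. Katehakis, Ross, and Zhao [4] recently used an additive bound on the value function to show that revisits do not help in that problem. Our preliminary Theorem 1 carries their conclusion over to changing states. We use a product bound, in the spirit of Whittle's product formula for bandits [5], because its slack is needed in the finite regime. For unchanging states, following the leader also minimizes the time to reach a target posterior [4], [6]. These results rest on index theory (see also [7]), which requires unmeasured processes to stay frozen.

Following the leader was proposed in [8] and [9] for locating a single fixed signal in Brownian noise. It can fail for nonuniform priors [10], and was recently proved optimal for the uniform prior [11]. Search for a single anomaly with vanishing error probability is studied in [12]. A hidden Markov anomaly is treated in [13], under an oracle assumption.

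When ON–OFF channels are sensed to maximize throughput, myopic sensing is optimal for positively correlated channels with error-free measurements [14]. Results with sensing errors appear in [15] and [16]. Those problems have no stopping decision. We borrow from [14] the device of exchanging two channels in a cost that is affine in each belief.

## II. QUICKEST DETECTION WITHOUT MEMORY

Each process is a stationary Markov chain on $\{0,1\}$, where 0 is busy and 1 is idle. It moves from 0 to 1 with probability $p_B>0$, and from 1 to 0 with probability $p_I>0$. The processes are independent. Put

$$\lambda_0=\frac{p_B}{p_B+p_I},\qquad \rho=1-p_B-p_I .$$

We assume $0<\rho<1$. (At $\rho=0$ all choices of the process to measure are equivalent.)

A measurement of a process in state $z$ has density $f_z$ with respect to a σ-finite measure $dx$. Measurements are conditionally independent given the states. The *belief* of a process is its posterior probability of being idle. Define

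$$T\lambda=\lambda_0+\rho(\lambda-\lambda_0),\qquad B(q,x)=\frac{qf_1(x)}{qf_1(x)+(1-q)f_0(x)},$$

and write $\mathbb E_q$ when $X$ has density $qf_1+(1-q)f_0$. In one step, a belief $\lambda$ becomes $B(T\lambda,X)$ if the process is measured and $T\lambda$ otherwise.

A policy that declares at time $\tau$, and names a busy process with probability $P_e$, has cost

$$J=\mathbb E\tau+\gamma P_e .$$

With infinitely many processes and no revisits, the optimal cost $V(\lambda)$ at current belief $\lambda$ satisfies [1, (10)–(13)]

$$V(\lambda)=\min\{\gamma(1-\lambda),\,U(T\lambda),\,v\},\qquad U(q)=1+\mathbb E_qV(B(q,X)),\qquad v=U(\lambda_0).\tag{1}$$

We assume throughout that measuring is worthwhile:

$$\Delta:=\gamma(1-\lambda_0)-v>0.\tag{2}$$

In particular, $1\le v<\gamma(1-\lambda_0)$. The following lemma is a quantitative form of Lemma 1 and Theorem 1 of [1].

*Lemma 1:*

L1.1: $V$ and $U$ are concave, nonincreasing, and $\gamma$-Lipschitz. Moreover, $V=v$ on $[0,\lambda_0]$, $V(T\lambda)\ge V(\lambda)$, $U(0)=v+1$, and

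$$|U(q)-v|\ge|q-\lambda_0|/\lambda_0 .\tag{3}$$

L1.2: There is $\eta_d\in(\lambda_0,1)$ such that $V(\lambda)=U(T\lambda)$ on $[\lambda_0,\eta_d]$ and $V(\lambda)=\gamma(1-\lambda)$ on $[\eta_d,1]$. For $\lambda\le\eta_d$,

$$\gamma(1-\lambda)-U(T\lambda)\ge\eta_d-\lambda .\tag{4}$$

L1.3: With $\lambda_0$ fixed, $\Delta$ is nondecreasing in $\rho$. Both $\Delta/\gamma$ and $\eta_d$ are strictly increasing in $\gamma$.

*Proof:* See Appendix A. ■

A *test* measures one process, at least once, until its belief lies outside $(\lambda_0,\eta_d)$. It *rejects* if the final belief is at most $\lambda_0$, and *accepts* otherwise. The optimal policy $\pi_\infty^*$ of [1] tests new processes until one is accepted, and declares that one.

Let $a$ be the acceptance probability of a test started at $\lambda_0$. The expected number of tests is $1/a$, so $a\ge1/v$.

## III. SWITCHING WITH MEMORY: THE INFINITE REGIME

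### A. Problem Statement

Now let $2\le N\le\infty$, and allow the user to measure or declare any process at any time. Policies may be randomized and may use the whole history. The belief vector $\Lambda=(\lambda_1,\lambda_2,\dots)$ starts at $\Lambda(0)=(\lambda_0,\lambda_0,\dots)$. When $N=\infty$, all but finitely many of its entries equal $\lambda_0$.

Write $\lambda^*=\max_i\lambda_i$. A policy *follows the leader* if it applies every action to a process with belief $\lambda^*$. Call $\Lambda$ *simple* if at most one entry exceeds $\lambda_0$. Measuring a leader preserves simplicity, because $T$ maps $[0,\lambda_0]$ into itself.

### B. The Dynamic Program

Let $V_N(\Lambda)$ be the optimal cost, and put $v_N=V_N(\Lambda(0))$. Let $V_{C_j}(\Lambda)$ be the optimal cost among policies that begin by measuring process $j$. Standard dynamic programming with nonnegative costs [17] gives

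$$V_N(\Lambda)=\min\Big\{\gamma(1-\lambda^*),\ \min_jV_{C_j}(\Lambda)\Big\}.$$

An action is *optimal* if it attains this minimum. A policy is optimal if and only if it almost surely uses only optimal actions. Declaring a process that is not a leader is never optimal.

Regard a policy as a fixed function of the measurement history. Its cost is then affine in each initial belief separately, so $\min_jV_{C_j}$ is concave in each belief.

### C. The Optimal Policy

*Lemma 2:* For every $N$ and $\Lambda$,

$$V_N(\Lambda)\ \ge\ v\prod_i\frac{V(\lambda_i)}{v}.\tag{5}$$

Consider also a policy that begins by measuring process $j$. Suppose that at the time of this measurement, processes $i\ne j$ and $j$ are idle with prior probabilities $x,y\in[0,1]$, and every other process with prior probability at most $\lambda_0$. Then the policy costs at least

$$L(x,y):=1+\big(U(y)-1\big)\frac{V(x)}v .\tag{6}$$

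*Proof:* See Appendix B. ■

*Theorem 1:* Let $N=\infty$, and let $f_0,f_1$ be arbitrary subject to (2). At every simple $\Lambda$ we have $V_\infty(\Lambda)=V(\lambda^*)$, and every optimal action is applied to a leader. In particular, $\pi_\infty^*$ is optimal among all policies with memory.

*Proof:* See Appendix B. ■

## IV. SWITCHING WITH MEMORY: THE FINITE REGIME

### A. Two Threshold Policies

Let $N<\infty$. We consider two policies that follow the leader and break ties by the smallest index.

The policy $\hat\pi_N$ of [1] declares exactly when declaring is an optimal action. This is a threshold rule. Indeed, with the other beliefs fixed, the function

$$G(\lambda_i)=\min_jV_{C_j}(\Lambda)-\gamma(1-\lambda_i)\tag{7}$$

is concave and has $G(1)\ge1$. Hence $\{G\ge0\}$ is an interval containing 1, and $G$ has at most one zero.

The policy $\bar\pi_N$ declares as soon as $\lambda^*\ge\eta_d$. It requires only the solution of (1).

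Let $\mathcal S_N$ be the set of belief vectors reachable from $\Lambda(0)$ by measuring leaders. All of them are simple. Put $\varepsilon_N=\gamma^2\rho^N/3$.

*Lemma 3:* Let $\Lambda\in\mathcal S_N$.

L3.1: If $\gamma\rho^N\le1/4$, the cost of $\bar\pi_N$ from $\Lambda$ is at most $V(\lambda^*)+\varepsilon_N$.

L3.2: If $K\ge1$ processes have never been measured, then $V_N(\Lambda)\le V(\lambda^*)+\gamma(1-a)^K$.

*Proof:* See Appendix C. ■

### B. A Regularity Condition

Define

$$\Gamma=\max_{0\le\delta\le\min\{\lambda_0,1-\lambda_0\}}\Big\{U(\lambda_0-\delta)-v-\Big(1-\frac1v\Big)\big(v-V(\lambda_0+\delta)\big)\Big\}.\tag{8}$$

By Lemma 1, $0\le\Gamma\le1$. The condition $\Gamma>0$ can fail only if $U$ has a corner at $\lambda_0$.

Let $\ell=\log(f_1/f_0)\in[-\infty,\infty]$, and put

$$\omega(h)=\max_{z\in\{0,1\}}\ \sup_{c\in\mathbb R}\ \int_{\{c\le\ell\le c+h\}}f_z\,dx .$$

We call the measurements *atomless* if $\ell(X)$ has no atom in $\mathbb R$ under either density. In that case $\omega(h)\to0$ as $h\to0$. Atoms at $\pm\infty$ are allowed.

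*Lemma 4:*

L4.1: Suppose that

$$0<\delta\le\min\Big\{\frac\Delta\gamma,\frac{\lambda_0(1-\lambda_0)}2\Big\}\quad\text{and}\quad\omega\Big(\frac{4\delta}{\lambda_0(1-\lambda_0)}\Big)\le\frac1{\gamma^2}.$$

Then $\Gamma\ge3\delta/\gamma$. For atomless measurements such a $\delta$ exists, and $U$ is differentiable on $(0,1)$.

L4.2: Suppose only that $\ell(X)\ne0$ almost surely under both densities, and fix $\lambda_0$. For each $\rho$ outside a countable set, $\Gamma>0$ for all but countably many $\gamma$ satisfying (2).

*Proof:* See Appendix D. ■

### C. Exact Optimality

*Theorem 2:* Assume $0<\rho<1$, condition (2), and $\Gamma>0$.

1. Suppose that
$$4\gamma^4\rho^N\le\Gamma,\tag{9}$$
which holds if $N(p_B+p_I)\ge\log(4\gamma^4/\Gamma)$. Then, starting from $\Lambda(0)$, the policy $\hat\pi_N$ is optimal, and every optimal policy follows the leader almost surely. Moreover, $\hat\pi_N$ declares whenever $\lambda^*\ge\eta_d$, and never when $\lambda^*<\eta_d-\varepsilon_N$.

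2. Let $N$ be arbitrary, and let $K$ satisfy $12\gamma^3(1-a)^K\le\Gamma$. At every $\Lambda\in\mathcal S_N$ with at least $K$ processes never measured, every optimal action is applied to a leader.

*Proof:* See Appendix E. ■

Under (9), the two-threshold structure therefore holds exactly. The switching threshold is the largest belief among the other processes. The detection threshold is within $\varepsilon_N$ of $\eta_d$.

For atomless measurements, fix $f_0,f_1,\lambda_0,\gamma$, and suppose that (2) holds at $\rho=\rho_0$. By L1.3 and L4.1, one positive lower bound on $\Gamma$ serves for all $\rho\ge\rho_0$. A fixed multiple of the correlation time $1/(p_B+p_I)$ then suffices for $N$. Since $a>1/\gamma$, the number $K$ in the second part can be chosen independently of $\rho\ge\rho_0$.

The proof turns the approximate bounds of Lemmas 2 and 3 into an exact statement. If measuring a nonleader were optimal, its belief and the leader's would both have to be close to $\lambda_0$. Exchanging the two processes changes the cost by the difference of their predicted beliefs times a coefficient. We determine the sign of that coefficient by evaluating the same policy at two other priors. The argument therefore works however close the two beliefs are.

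### D. The Cost of Having Finitely Many Processes

For a test started at $\lambda_0$, let $\nu$ be its length and $R$ the event that it rejects. On $R$, let $\xi$ be $\lambda_0$ minus the final belief. Define

$$\theta=\mathbb E[\rho^\nu;R],\qquad Q(\cdot)=\theta^{-1}\,\mathbb E\big[\rho^\nu;\,R\cap\{(\nu,\xi)\in\cdot\}\big].$$

Condition (2) forces $f_0\ne f_1$, so $0<\theta\le\rho(1-a)$. Let $(\nu_k,\xi_k)_{k\ge1}$ be independent with law $Q$, and put

$$t_k=\nu_1+\dots+\nu_k,\qquad Y_k=\xi_k\rho^{-t_k}.$$

*Theorem 3:* Assume $0<\rho<1$, condition (2), and $\omega(h)=O(h^\alpha)$ as $h\to0$ for some $\alpha>0$. Then $Y_k\to\infty$ almost surely. Let $Y_{(1)}\le Y_{(2)}\le\cdots$ be the increasing rearrangement of this sequence. The constant

$$A=-\rho\,U'(\lambda_0)\ \mathbb E_Q\sum_{k\ge1}\theta^{k-1}Y_{(k)}$$

is positive and finite, and as $N\to\infty$,

$$v_N=v+(A+o(1))\theta^N,\qquad J(\bar\pi_N)=v_N+o(\theta^N).$$

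*Proof:* See Appendix F. ■

## V. EXTENSIONS AND DISCUSSIONS

### A. The Reliability Constraint

The problem first posed in [1] is

$$\text{minimize }\mathbb E\tau\quad\text{subject to}\quad P_e\le\zeta .\tag{10}$$

Let $\zeta_{\min}$ be the infimum of $P_e$ over policies with $\mathbb E\tau<\infty$ in the infinite regime.

*Corollary 1:* Let $0<\rho<1$, and let the measurements be atomless. Let $\zeta_1$ be the error probability of $\pi^*_\infty$ for some penalty $\gamma_1$ satisfying (2), and suppose that $\zeta_{\min}<\zeta<\zeta_1$. For all sufficiently large $N$, there is a penalty $\gamma$ for which $\hat\pi_N$ has $P_e=\zeta$ and solves (10) among all policies for $N$ processes.

*Proof:* See Appendix G. ■

### B. Scope of the Results

We have not optimized the constants in (9). For slowly varying processes the condition requires a large $N$, and it does not cover the four-channel simulation in [1]. We do not know whether $\Gamma>0$ can be dispensed with for large $N$. Negative correlation, switching delays, and nongeometric busy or idle times are not treated.

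## VI. EXAMPLES

### A. Gaussian and Error-Free Measurements

In the spectrum sensing model of [1], $f_z$ is centered Gaussian with variance $\sigma_z^2$, where $\sigma_0>\sigma_1$. Put $c=1-\sigma_1^2/\sigma_0^2$. Then $\ell(x)$ is a constant minus $cx^2/(2\sigma_1^2)$. The preimage under $\ell$ of an interval of length $h$ has Lebesgue measure at most $2\sigma_1\sqrt{2h/c}$, so $\omega(h)\le2\sqrt{h/(\pi c)}$.

All the results above therefore apply when (2) holds. In particular, $\hat\pi_N$ is optimal if

$$N(p_B+p_I)\ge\log\frac{4\gamma^5}{3\delta},\qquad \delta=\min\Big\{\frac\Delta\gamma,\ \frac{\pi c\,\lambda_0(1-\lambda_0)}{16\gamma^4}\Big\}.$$

Error-free measurements provide a check on Theorem 3. Here $v=1/\lambda_0$, $U'=-v$, $\theta=\rho(1-\lambda_0)$, and $Y_k=\lambda_0\rho^{-k}$, which gives $A=1/\lambda_0$. The policy $\bar\pi_N$ is round robin, and a direct calculation gives $J(\bar\pi_N)=v+\theta^N/(\lambda_0(1-\rho^N))$.

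### B. Too Few Processes

*Proposition 1:* Let $f_0$ and $f_1$ be uniform on $[0,1]$ and $[0,2]$, respectively. Let $p_B=p_I<1/2$ and $\gamma=16$. Then (2) holds, $\Gamma\ge1/12$, and:

1. If $N(p_B+p_I)\ge15$, then $\hat\pi_N$ is optimal.
2. If $N\ge2$ and $N(p_B+p_I)<1/12$, then no policy that follows the leader is optimal, whatever its stopping rule.

*Proof:* See Appendix H. ■

In the second case, all the processes can look busy at once, and the user must eventually guess. Its last measurement is then better spent on the runner-up, with the leader kept as a fallback. The value of a fallback was noted for unchanging states in [4].

## VII. CONCLUSION

For positively correlated processes satisfying (2) and $\Gamma>0$, the threshold structure of [1] is exactly optimal, with memory allowed, once $N$ exceeds an explicit multiple of the correlation time. Below that scale it can fail. Finding the optimal policy for smaller $N$ remains open.

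## APPENDIX A
## PROOF OF LEMMA 1

Let $\mathcal C$ be the class of concave, nonincreasing, $\gamma$-Lipschitz functions on $[0,1]$. Each $g\in\mathcal C$ can be written as $g(\lambda)=g(0)-\int(\lambda-b)^+\mu(db)$, where $\mu$ is a measure on $[0,1)$ of mass at most $\gamma$. Hence

$$\mathbb E_q\,g(B(q,X))=g(0)-\int\mu(db)\int\big(q(1-b)f_1-(1-q)bf_0\big)^+dx.\tag{11}$$

As a function of $q$, the inner integral is convex, nonnegative, 1-Lipschitz, and zero at $q=0$. It is therefore nondecreasing, and (11) belongs to $\mathcal C$.

Let $V^n$ be the optimal cost with at most $n$ measurements, and put $U^n(q)=1+\mathbb E_qV^n(B(q,X))$. Starting from $V^0(\lambda)=\gamma(1-\lambda)$, induction gives $V^n,U^n\in\mathcal C$ and

$$V^{n+1}(\lambda)=\min\{\gamma(1-\lambda),\,U^n(\max\{T\lambda,\lambda_0\})\}.\tag{12}$$

Truncating a policy with $\mathbb E\tau\le\gamma$ at time $n$ adds at most $\gamma^2/n$ to its cost. Thus $V^n\to V$ uniformly, and $V,U\in\mathcal C$.

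For $\lambda\le\lambda_0$ we have $U(T\lambda)\ge v$ and $\gamma(1-\lambda)>v$, so $V(\lambda)=v$. It follows that $U(0)=v+1$. Since $T\lambda$ lies between $\lambda$ and $\lambda_0$, it also follows that $V(T\lambda)\ge V(\lambda)$. Comparing the concave function $U$ with the line through $(0,v+1)$ and $(\lambda_0,v)$ gives (3).

The function $\psi(\lambda)=\gamma(1-\lambda)-U(T\lambda)$ is continuous and convex, with $\psi(\lambda_0)=\Delta>0$ and $\psi(1)\le-1$. It has a unique zero $\eta_d\in(\lambda_0,1)$, and is negative to the right of it. For $\lambda\le\eta_d$, convexity gives $\psi(\lambda)\ge(\eta_d-\lambda)/(1-\eta_d)$. Since $U(T\lambda)\le v$ for $\lambda\ge\lambda_0$, L1.2 follows.

The quantity $\max\{T\lambda,\lambda_0\}$ is nondecreasing in $\rho$. Induction in (12) therefore shows that $V$, and hence $v$, is nonincreasing in $\rho$. Finally, $V/\gamma$ is the optimal cost when measurements cost $1/\gamma$ and errors cost 1, so it is nonincreasing in $\gamma$. By (1), $U/\gamma$ is strictly decreasing in $\gamma$. Thus $\psi/\gamma$ is strictly increasing in $\gamma$, which proves L1.3.

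## APPENDIX B
## PROOFS OF LEMMA 2 AND THEOREM 1

Let $W(\Lambda)$ be the right side of (5). Every factor $V(\lambda_i)/v$ lies in $[0,1]$, so $W(\Lambda)\le V(\lambda_i)\le\gamma(1-\lambda_i)$ for every $i$.

Suppose that process $j$ is measured, and let $\Lambda'$ be the next belief vector. Put $P=\prod_{i\ne j}(V(T\lambda_i)/v)\le1$. Then

$$1+\mathbb EW(\Lambda')=1+(U(T\lambda_j)-1)P\ \ge\ U(T\lambda_j)P\ \ge\ W(\Lambda),$$

where the last step uses (1) and $V(T\lambda)\ge V(\lambda)$. For any policy with $\mathbb E\tau<\infty$, iteration and bounded convergence give $W(\Lambda)\le\mathbb E\tau+\mathbb EW(\Lambda(\tau))\le J$. This proves (5).

In the setting of (6), the value of $W$ after the first measurement is $V(B(y,X))V(x)/v$. Applying (5) there and taking expectations gives (6).

Now let $N=\infty$ and let $\Lambda$ be simple. Then $W(\Lambda)=V(\lambda^*)$, and this cost is attained by starting $\pi^*_\infty$ on a leader.

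Suppose that $i$ is a leader and that measuring a nonleader $j$ is optimal. Put $x=T\lambda_i$ and $y=T\lambda_j$, so that $y<x$ and $y\le\lambda_0$. With $u=V(x)/v\in[0,1]$ and $w=U(y)-v\in[0,1]$, we have

$$L(x,y)=V(x)+(1-u)+uw.\tag{13}$$

Since $L(x,y)\le V(\lambda_i)\le V(x)$, we obtain $u=1$ and $w=0$. By (3), $y=\lambda_0$. Then $x>\lambda_0$, so $V(x)\le U(Tx)<v$. This contradicts $u=1$.

## APPENDIX C
## PROOF OF LEMMA 3

At any time, at least $k$ processes were not measured in the last $N-k$ steps. Hence, on $\mathcal S_N$,

$$\text{the $k$th largest belief is at least }T^{N-k}(0)=\lambda_0(1-\rho^{N-k}).\tag{14}$$

Put $e(\lambda)=(U(T\lambda)-v)^+$. By (14) and the Lipschitz bound, $e(\lambda^*)\le r:=\gamma\lambda_0\rho^N$ on $\mathcal S_N$.

When a leader is measured, all the other beliefs remain in $[0,\lambda_0]$, where $V$ is constant. Thus $V(\lambda^*(t+1))$ equals $V$ at the new belief of the measured process. If $\lambda^*(t)<\eta_d$, Lemma 1 gives

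$$1+\mathbb E[V(\lambda^*(t+1))\mid\Lambda(t)]=U(T\lambda^*(t))=V(\lambda^*(t))+e(\lambda^*(t)).$$

Consider a policy that follows the leader and measures only when $\lambda^*(t)<\eta_d$. Summing up to $\tau\wedge n$ gives $\mathbb E\tau\le V(\lambda^*)/(1-r)$ if $r<1$. Letting $n\to\infty$ then gives

$$J=V(\lambda^*)+\mathbb E\sum_{t<\tau}e(\lambda^*(t))+\mathbb E\big[\gamma(1-\lambda^*(\tau))-V(\lambda^*(\tau))\big].\tag{15}$$

The last term is nonnegative, and it vanishes for $\bar\pi_N$. If $\gamma\rho^N\le1/4$, the excess cost of $\bar\pi_N$ is therefore at most

$$\frac{vr}{1-r}\le\frac43\gamma^2\lambda_0(1-\lambda_0)\rho^N\le\varepsilon_N .$$

For L3.2, start $\pi^*_\infty$ on a leader, and use the $K$ unmeasured processes as its new processes. If all $K$ are rejected, declare any process. This policy departs from $\pi^*_\infty$ with probability at most $(1-a)^K$, and then pays at most $\gamma$.

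## APPENDIX D
## PROOF OF LEMMA 4

Let $\mu$ represent $V$ as in Appendix A. It is supported on $[\lambda_0,\eta_d]$. For $0<q<1$, differentiating (11) from the right gives

$$-U'_+(q)=\int\mu(db)\int\big((1-b)f_1+bf_0\big)\mathbf 1\{B(q,x)\ge b\}\,dx.\tag{16}$$

For the left derivative, the inequality in the indicator is strict. Since $\operatorname{logit}B(q,x)=\operatorname{logit}q+\ell(x)$, we get

$$U'_-(q_1)-U'_+(q_2)\le\gamma\,\omega(\operatorname{logit}q_2-\operatorname{logit}q_1),\qquad q_1\le q_2 .\tag{17}$$

This proves differentiability in the atomless case.

Let $0<\delta\le\min\{\Delta/\gamma,\lambda_0(1-\lambda_0)/2\}$, and put

$$s_-=\frac{U(\lambda_0-\delta)-v}\delta,\qquad s_+=\frac{v-U(\lambda_0+\delta)}\delta .$$

At $\lambda=\lambda_0+\delta$, each of the three terms in the minimum in (1) is at least $U(\lambda_0+\delta)$. Hence $V(\lambda_0+\delta)\ge U(\lambda_0+\delta)$. Also, (2) and (3) give $s_+/v\ge1/(\lambda_0v)\ge4/\gamma$. Therefore

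$$\Gamma\ge\delta\big[s_--(1-1/v)s_+\big]\ge\delta\big[4/\gamma-(s_+-s_-)\big].\tag{18}$$

On $[\lambda_0-\delta,\lambda_0+\delta]$ we have $q(1-q)\ge\lambda_0(1-\lambda_0)/2$. This interval thus has logit length at most $4\delta/(\lambda_0(1-\lambda_0))$. Under the hypothesis of L4.1, (17) gives $s_+-s_-\le1/\gamma$, and L4.1 follows.

By (18), $\Gamma>0$ whenever $U$ is differentiable at $\lambda_0$. We prove L4.2 by establishing this differentiability. Let $\lambda(t)$ be the belief of a process measured at every step, with $\lambda(0)=\lambda_0$.

*Step 1: Differentiability when the thresholds are not hit.* Suppose that, almost surely, $\lambda(t)\notin\{\lambda_0,\eta_d\}$ for all $t\ge1$. Put

$$\kappa(q)=q(1-q)\big(U'_-(q)-U'_+(q)\big),\qquad m(\lambda)=\lambda(1-\lambda)\mu(\{\lambda\}).$$

On $\{B(q,x)=b\}$ we have

$$(1-b)f_1+bf_0=\frac{b(1-b)}{q(1-q)}\big(qf_1+(1-q)f_0\big).$$

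Thus (16) gives $\kappa(q)=\mathbb E_q\,m(B(q,X))$.

The function $m$ vanishes outside $[\lambda_0,\eta_d]$. On $(\lambda_0,\eta_d)$ we have $V=U\circ T$, and concavity of $q(1-q)$ gives $\rho\lambda(1-\lambda)\le T\lambda\,(1-T\lambda)$. Hence $m(\lambda)\le\kappa(T\lambda)$ there. Iterating gives $\kappa(\lambda_0)\le\gamma\Pr(\nu>n)$ for every $n$. The test length $\nu$ is finite almost surely, since $\pi_\infty^*$ has finite cost. So $\kappa(\lambda_0)=0$.

*Step 2: The exceptional parameters.* Fix $t\ge1$. Let $P_z(\rho)$ be the joint density of the measurements $x_1,\dots,x_t$ and the final state $z$. The equality $\lambda(t)=\lambda_0$ requires

$$(1-\lambda_0)P_1(\rho)-\lambda_0P_0(\rho)=0.$$

The left side is a polynomial in $\rho$ of degree less than $t$. Its value at $\rho=0$ is

$$\lambda_0(1-\lambda_0)\big(f_1(x_t)-f_0(x_t)\big)\prod_{k<t}\big(\lambda_0f_1(x_k)+(1-\lambda_0)f_0(x_k)\big).$$

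This is nonzero almost everywhere under the product law with marginal density $(f_0+f_1)/2$, which dominates the measurement law for every $\rho$. Almost every sequence therefore satisfies the equality for fewer than $t$ values of $\rho$. Consequently, the equality has positive probability for only countably many $\rho$.

Exclude these values for all $t$. For each remaining $\rho$, the variables $\lambda(t)$ have countably many atoms in total, and these do not depend on $\gamma$. By L1.3, $\eta_d$ is one of them for only countably many $\gamma$. Step 1 applies to all the others.

## APPENDIX E
## PROOF OF THEOREM 2

Put $\varepsilon=\Gamma/(12\gamma^2)$. Since $\Gamma\le1<\gamma$, we have $3\gamma\varepsilon\le1/4$.

*Lemma 5:* If $\Lambda$ is simple and $V_N(\Lambda)\le V(\lambda^*)+\varepsilon$, then every optimal action at $\Lambda$ is applied to a leader.

*Proof:* Let $i$ be a leader, and suppose that an optimal policy $\pi$ begins by measuring a nonleader $j$. Put $x=T\lambda_i$ and $y=T\lambda_j$. Then $0<y<x<1$ and $y\le\lambda_0$.

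Regard $\pi$ as a fixed function of the measurement history. Let $F_{kl}$ be its expected cost given that processes $i$ and $j$ are in states $k$ and $l$ at the first measurement. Define

$$F(x',y')=(1-x')(1-y')F_{00}+x'(1-y')F_{10}+(1-x')y'F_{01}+x'y'F_{11}.$$

Then $F(x,y)=V_N(\Lambda)$. The four weights at $(x,y)$ are positive, so the nonnegative numbers $F_{kl}$ are finite. By Lemma 2, $F\ge L$ on $[0,1]^2$.

Interchanging the roles of $i$ and $j$ in $\pi$ gives a policy whose cost at $\Lambda$ is $F(y,x)$. Since

$$F(x,y)-F(y,x)=(x-y)(F_{10}-F_{01}),$$

we reach a contradiction once we show that $F_{10}>F_{01}$.

*Step 1: Both beliefs are close to $\lambda_0$.* By (1) and L1.1, $V(\lambda_i)\le\min\{V(x),U(x)\}$. With $u,w\in[0,1]$ as in (13),

$$V(x)+(1-u)+uw\ \le\ F(x,y)\ \le\ \min\{V(x),U(x)\}+\varepsilon.$$

It follows that $1-u\le\varepsilon$ and $w\le(1-u)+uw\le\varepsilon$. It also follows that $U(x)\ge V(x)-\varepsilon\ge v-(v+1)\varepsilon$. By (3),

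$$|y-\lambda_0|\le\lambda_0\varepsilon,\qquad|x-\lambda_0|\le\lambda_0(v+1)\varepsilon .$$

If $x<\lambda_0$, the second bound follows from the first, because $y<x$.

*Step 2: An upper bound at $(\lambda_0,\lambda_0)$.* Put $c_x=|x-\lambda_0|/(\lambda_0(1-\lambda_0))$, and define $c_y$ in the same way. By Step 1 and (2),

$$c_x+c_y\le\frac{(v+2)\varepsilon}{1-\lambda_0}\le\frac{(v+2)\gamma\varepsilon}{v}\le3\gamma\varepsilon .$$

We have $x\ge(1-c_x)\lambda_0$ and $1-x\ge(1-c_x)(1-\lambda_0)$, and likewise for $y$. Each weight at $(x,y)$ is therefore at least $1-3\gamma\varepsilon$ times the corresponding weight at $(\lambda_0,\lambda_0)$. Since $F(x,y)\le v+\varepsilon$,

$$F(\lambda_0,\lambda_0)-v\le\frac{v+\varepsilon}{1-3\gamma\varepsilon}-v=\frac{(1+3\gamma v)\varepsilon}{1-3\gamma\varepsilon}\le\frac{16}3\gamma^2\varepsilon=\frac49\Gamma .\tag{19}$$

*Step 3: The sign of $F_{10}-F_{01}$.* Let $\delta>0$ attain the maximum in (8). Expanding $F$ gives

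$$\delta(F_{10}-F_{01})=F(\lambda_0+\delta,\lambda_0)+F(\lambda_0,\lambda_0-\delta)-2F(\lambda_0,\lambda_0).$$

From $F\ge L$ we have

$$F(\lambda_0+\delta,\lambda_0)\ge v-\Big(1-\frac1v\Big)\big(v-V(\lambda_0+\delta)\big),\qquad F(\lambda_0,\lambda_0-\delta)\ge U(\lambda_0-\delta).$$

The two right sides sum to $2v+\Gamma$. With (19), this gives $\delta(F_{10}-F_{01})\ge\Gamma/9>0$. ■

Under (9), we have $\gamma\rho^N\le1/4$ and $\varepsilon_N\le\varepsilon$. Lemma 2 and L3.1 give

$$V(\lambda^*)\le V_N(\Lambda)\le V(\lambda^*)+\varepsilon_N,\qquad\Lambda\in\mathcal S_N.\tag{20}$$

So Lemma 5 applies throughout $\mathcal S_N$. By induction on time, an optimal policy almost surely stays in $\mathcal S_N$ and follows the leader.

Tied leaders are interchangeable by symmetry. Hence $\hat\pi_N$ uses only optimal actions, and is optimal.

If $\lambda^*\ge\eta_d$, the lower bound in (20) equals $\gamma(1-\lambda^*)$, so declaring is optimal. If $\lambda^*<\eta_d-\varepsilon_N$, then (4) and the upper bound in (20) give $V_N(\Lambda)<\gamma(1-\lambda^*)$, so declaring is not optimal. This proves the first part.

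The second part follows from L3.2 and Lemma 5.

## APPENDIX F
## PROOF OF THEOREM 3

By Lemma 4, $\Gamma>0$ and $\beta:=-\rho U'(\lambda_0)$ exists. By (3), $\beta>0$. Put $z_N=\rho^{N/2}$, and take $N$ so large that (9) holds and $\varepsilon_N\le z_N<\eta_d-\lambda_0$.

*Step 1: A single test.* Given the past, the logit of the next belief is a constant plus $\ell(X)$. The probability that the belief at time $t\ge1$ lies within $z$ of $\lambda_0$ or $\eta_d$ is therefore $O(z^\alpha)$, uniformly in $t$. Let $E_z$ be the event that this happens at some time $1\le t\le\nu$. Then

$$\mathbb E[\rho^\nu;E_z]\le\sum_{t\ge1}\rho^t\,O(z^\alpha)=O(z^\alpha).\tag{21}$$

In particular, $Q(\xi\le z)=O(z^\alpha)$. Since $Y_k\ge\xi_k\rho^{-k}>0$, the Borel–Cantelli lemma gives $Y_k\to\infty$. Hence $A>0$.

Let $Y_{(k),N}$ be the $k$th smallest of $Y_1,\dots,Y_N$. It decreases to $Y_{(k)}$ as $N\to\infty$, and

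$$Y_{(k),N}\le\max_{j\le k}Y_j\le\rho^{-t_k},\qquad\mathbb E_Q\,\rho^{-t_k}=\Big(\frac{1-a}\theta\Big)^k.\tag{22}$$

Hence $A<\infty$.

Call a rejection *clean* if $E_{z_N}$ does not occur. Over starting beliefs in $[\lambda_0-z_N,\lambda_0]$, let $\theta_+$ be the supremum of $\mathbb E[\rho^\nu;R]$, and let $\theta_-$ be the infimum of $\mathbb E[\rho^\nu;R\setminus E_{z_N}]$. Then $\theta_-\le\theta\le\theta_+\le1$.

Both $\theta_+$ and $\theta_-$ tend to $\theta$. Indeed, the law of the measurement sequence is affine in the starting belief, and so is continuous in total variation. Along a fixed measurement sequence, each later belief is continuous in the starting belief. Finally, the test started at $\lambda_0$ almost surely ends, and hits neither threshold exactly at a positive time. Bounded convergence now gives the claim.

*Step 2: Rounds.* Under $\bar\pi_N$, start a new *round* whenever all beliefs are at most $\lambda_0$. Each round is a test of a leader. The policy $\hat\pi_N$ makes the same measurements but may stop earlier.

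At the start of a round, let $d_1\le\dots\le d_N$ be the ordered *deficits* $\lambda_0-\lambda_i$. By (14), $d_k\le\rho^{N-k}$. During the round, the deficits of the unmeasured processes are multiplied by $\rho^\nu$.

The terms $e(\lambda^*(t))$ in (15) vanish except at the starts of rounds, where they equal $U(\lambda_0-\rho d_1)-v$. By concavity and differentiability, this lies between $\beta_Nd_1$ and $\beta d_1$, for some constants $\beta_N\to\beta$.

Almost surely, the first $N$ rounds use new processes, and so have $d_1=0$. If they all reject, the deficits are $\rho^{t_N}Y_1,\dots,\rho^{t_N}Y_N$, with $t_N$ and $Y_k$ formed from these $N$ tests. For any $g\ge0$,

$$\mathbb E\big[\rho^{t_N}g(Y_1,\dots,Y_N);\ N\text{ rejections}\big]=\theta^N\,\mathbb E_Q\,g(Y_1,\dots,Y_N).\tag{23}$$

The same identity holds for functions of the full records of the tests, with $Q$ extended by the same density.

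*Step 3: The upper bound.* Put $\Phi(d)=\sum_k\theta_+^{k-1}d_k$. By the rearrangement inequality, the increasing order minimizes this sum over all orderings of the deficits. After a rejection, placing the rejected process last shows that the new deficits $d'$ satisfy

$$\Phi(d')\le\rho^\nu\sum_{k\ge2}\theta_+^{k-2}d_k+\theta_+^{N-1}.$$

Thus

$$d_1\le\Phi(d)-\mathbb E[\Phi(d');R\mid d]+\theta_+^{N-1}.$$

Sum this inequality over the rounds after the $N$th. Given that they occur, their expected number is at most $2\gamma$, by L3.1. Using (15) and (23), we obtain

$$J(\bar\pi_N)-v\le\beta\theta^N\,\mathbb E_Q\sum_{k\le N}\theta_+^{k-1}Y_{(k),N}+2\gamma\beta(1-a)^N\theta_+^{N-1}.$$

Fix $\theta_1\in(\theta,\theta/(1-a))$. Eventually $\theta_+\le\theta_1$, so the last term is $o(\theta^N)$. By (22), dominated convergence applies to the first term. Therefore

$$J(\bar\pi_N)-v\le(A+o(1))\theta^N.$$

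*Step 4: The lower bound.* By Theorem 2, $\hat\pi_N$ is optimal, and it does not stop during a round that would end in a clean rejection. Suppose that the first $N$ rounds end in clean rejections. By (21), this event $H_N$ has $Q$-probability $1-O(Nz_N^\alpha)\to1$.

At that moment, the $\lfloor N/2\rfloor$ smallest deficits $d_1,d_2,\dots$ are at most $z_N$. A further clean rejection leaves a deficit greater than $z_N$, and unmeasured deficits keep their order. As long as the rejections remain clean, these $\lfloor N/2\rfloor$ processes are therefore tested in the order of their deficits.

It follows that, for $k\le N/2$, round $N+k$ contributes at least $\beta_N\theta_-^{k-1}d_k$ to (15) in conditional expectation. Hence

$$v_N-v\ge\beta_N\theta^N\,\mathbb E_Q\Big[\mathbf 1_{H_N}\sum_{k\le N/2}\theta_-^{k-1}Y_{(k)}\Big]=(A-o(1))\theta^N,$$

again by dominated convergence. Since $v_N\le J(\bar\pi_N)$, both assertions follow.

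## APPENDIX G
## PROOF OF COROLLARY 1

In the infinite regime, choose a policy with finite mean delay and error probability below $\zeta$. Comparing costs with it shows that $\pi^*_\infty$ has error probability $\zeta_2<\zeta$ for some sufficiently large penalty $\gamma_2>\gamma_1$.

By L1.3 and L4.1, $\Delta$ and $\Gamma$ are bounded away from zero on $[\gamma_1,\gamma_2]$. For large $N$, both (9) and $\varepsilon_N<\Delta$ therefore hold on this whole interval. Let $p_N(\gamma)$ be the error probability of $\hat\pi_N$.

We first show that $p_N$ is continuous. The policies for different $\gamma$ share one measurement rule, and stop when the function $G$ in (7), evaluated for the leader, is first nonnegative. At a fixed belief vector, $G$ is finite and concave in $\gamma>0$, and hence continuous.

Fix $\gamma$. If $G=0$ at time $t$, then (20) gives $\gamma(1-\lambda^*)\le v+\varepsilon_N<\gamma(1-\lambda_0)$. So $\lambda^*>\lambda_0$, and the leader is the process just measured. Given the past, the other beliefs are determined, and $G$ has at most one zero, which is less than 1. The new belief has no atom in $(0,1)$. Thus, almost surely, $G$ never vanishes along the path.

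The stopping time is therefore almost surely unchanged by sufficiently small changes in $\gamma$. Bounded convergence gives the continuity of $p_N$.

Next, up to a null event, $\hat\pi_N$ agrees with $\pi^*_\infty$ unless the latter rejects $N$ processes or its belief enters $[\eta_d-\varepsilon_N,\eta_d)$. The probability of these events tends to zero. Hence $p_N(\gamma_k)\to\zeta_k$ for $k=1,2$. For large $N$, some $\gamma\in(\gamma_1,\gamma_2)$ therefore has $p_N(\gamma)=\zeta$.

At this $\gamma$, every policy with $P_e\le\zeta$ has $\mathbb E\tau\ge v_N-\gamma\zeta$. By Theorem 2, $\hat\pi_N$ attains equality.

## APPENDIX H
## PROOF OF PROPOSITION 1

Put $p=p_B+p_I$, and note that $\lambda_0=1/2$. Call a measurement a *hit* if it exceeds 1, and a *miss* otherwise. At predicted belief $q$, a hit has probability $q/2$ and gives belief 1. A miss gives belief $q/(2-q)$.

Switching after each miss and declaring at the first hit costs 4. Hence $v\le4<8$, and (2) holds. For $q\le2/3$, a miss gives belief at most $1/2$, so $U(q)=1+(1-q/2)v$. Thus $v=4$, and $U(q)=5-2q$ on this range.

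Take $\delta=1/6$ in (8). Since $U(1/3)=13/3$ and $V(2/3)\ge11/3$, we get $\Gamma\ge1/12$. The first assertion now follows from Theorem 2, because $48\cdot16^4<e^{15}$.

For the second assertion, consider round robin along a run of misses. In the $k$th cycle, each process is measured at predicted belief $q_k$, where $q_1=1/2$ and

$$q_{k+1}=T^N\Big(\frac{q_k}{2-q_k}\Big)\le\frac23q_k+\frac{Np}2 .$$

The recursion is increasing in $q_k$, and $q_2<q_1$. So $q_k$ decreases to a limit of at most $3Np/2<1/8$.

The beliefs just after successive misses are thus nonincreasing and below $1/2$. Also, $T$ strictly increases beliefs below $1/2$. From time $N-1$ on, the beliefs are therefore strictly ordered, with the least recently measured process first. Hence, up to relabeling, following the leader is round robin along every run of misses.

Suppose that an optimal policy follows the leader. Every finite run of misses has positive probability. There are three cases.

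*It almost surely never declares before a hit.* After sufficiently many misses, every later measurement has hit probability at most some constant below $1/16$. The expected remaining delay then exceeds $16=\gamma$, so declaring would be better.

*With positive probability it declares after $n\le N-1$ misses and no hit.* The leader then has belief $1/2$, so declaring costs 8. Every other belief is at least $1/3$. Instead, measure another process, declare it after a hit, and declare the leader after a miss. This costs at most $1+(5/6)\cdot8<8$.

*With positive probability it declares after $n\ge N$ misses and no hit.* Let $x>y$ be the two largest predicted beliefs at time $n-1$. Measuring the leader at that time is an optimal action, and so is declaring after the ensuing miss. The optimal cost at time $n-1$ is therefore

$$1+16(1-x/2)(1-y).$$

Instead, measure the runner-up, declare it after a hit, and declare the leader after a miss. This costs $1+16(1-y/2)(1-x)$, which is smaller by $8(x-y)>0$.

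Each case contradicts optimality.
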